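\documentclass[journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\osc}{osc}
\newcommand{\bq}{\bm{q}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}

\title{A Short Proof of the Formula for\\ Privacy Leakage under Temporal Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
When differentially private outputs are released from data that follow a Markov
chain, the privacy leakage at one time point can accumulate. Cao, Yoshikawa, Xiao
and Xiong quantified this effect by solving a linear-fractional program. Their
proof combines Dinkelbach's theorem with the solution of an auxiliary linear
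program. We prove their theorem in full generality by one rearrangement and one
line of estimates, with neither tool. First, we rewrite their $n$ optimality
conditions as the scalar equation $\lambda=1+(e^\alpha-1)H(\lambda)$, where $H$ is
the hockey-stick divergence between two rows of the transition matrix. Second, we
read off from this equation the existence and uniqueness of a set satisfying the
conditions, the piecewise form of the optimum, and its transition points. Third,
we derive their formula for the supremum of the calculated leakage, including a
proof of convergence.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{S}{tatistics} that are published repeatedly about the same people
can reveal more than any one publication suggests. Differential privacy (DP)
\cite{dmns}, applied at the event level \cite{dnpr}, limits what the output at time
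$t$ says about a user's value at time $t$. If the values are correlated over time,
the other outputs carry information about that value too.

\begin{example}\label{ex:intro}
A user is equally likely to be at home or at work, and stays in place between
consecutive time points with probability $0.8$. At each time point a mechanism
reports the true place with probability $2/3$ and the other place otherwise. One
report has likelihood ratio at most $2$. Suppose that the first two reports both
say ``home''. As evidence about the user's place at time $2$, they have likelihood
ratio
\[
2\cdot\frac{0.8\cdot\frac23+0.2\cdot\frac13}{0.2\cdot\frac23+0.8\cdot\frac13}
=2\cdot\frac32=3 .
\]
The factor $3/2$ has been carried over from time $1$.
\end{example}

Cao, Yoshikawa, Xiao and Xiong \cite{icde,cao} expressed the largest factor that
can be carried over as the value of a linear-fractional program. Their main
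theorem \cite[Theorem~5]{cao} gives this value in closed form, and their algorithms
for calculating and bounding the leakage rest on it. The formula involves a set of
coordinates that is specified implicitly: the set determines the value, and the
value determines which coordinates belong to the set. They prove the formula using
Dinkelbach's theorem \cite{dinkelbach} and a lemma on linear programs. Three
further arguments then describe the set and follow it as the leakage grows. We
consider the following questions.
\begin{itemize}
\item What does the program say about the leakage of a mechanism?
(Section~\ref{sec:analysis})
\item Can its value and the implicit set be obtained from a single calculation?
(Section~\ref{sec:calc})
\item What is the limit of the calculated leakage over time?
(Section~\ref{sec:bound})
\end{itemize}

\subsection{Contributions}

First, we give a short proof of the main theorem of \cite{cao}
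(Theorem~\ref{thm:main}). The program maximizes $\bq\bx/\bd\bx$ for two probability
vectors $\bq,\bd$. Up to scale, a feasible vector is $\bx=\bm1+u\bz$, where
$u=e^\alpha-1$ and $\bz\in[0,1]^n$. The hypothesis of the theorem gives a number
$\lambda$ with $\lambda=1+uH(\lambda)$, where
$H(\lambda)=\sum_j\max\{q_j-\lambda d_j,0\}$. The entire upper bound is then
\[
\bq\bx=1+u\,\bq\bz\le 1+uH(\lambda)+\lambda u\,\bd\bz=\lambda\,\bd\bx .
\]
The proof quotes no result, and it allows zero entries and ties.

Second, the same equation removes the circularity in the description of the set.
Its left side increases with $\lambda$ and its right side does not, so it has one
root. A coordinate belongs to the set exactly when $q_j/d_j$ exceeds the root, and
we can test this by substituting $q_j/d_j$ into the equation. This yields
Corollary~2 and Theorems~8 and~9 of \cite{cao} without their separate arguments.

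Third, we recover the supremum formula \cite[Theorem~11]{cao} and prove that the
calculated leakage converges to it (Theorem~\ref{thm:sup}).

Root equations of this kind are known in robust Bayesian analysis \cite{dh}, and
the same expression occurs in data processing inequalities \cite{zadc,ngh}. Our
contribution is the direct derivation of the results of \cite{cao} from it.
Section~\ref{sec:related} gives the details of these connections.

\section{Preliminaries}

\subsection{Differential Privacy and Privacy Leakage}

We fix a target user, whose value lies in $[n]=\{1,\dots,n\}$, and we fix the data
of all other users. For a vector $\bx$ with positive entries, let
\[
\osc(\bx)=\log\frac{\max_jx_j}{\min_jx_j}.
\]
The \emph{likelihood vector} of an observation lists its probabilities, or
densities, under the $n$ possible values. We ignore observations whose likelihood
vector is zero. The \emph{privacy leakage} is the supremum of $\osc$ over the
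remaining likelihood vectors. For an $\epsilon$-DP mechanism these vectors are
positive and the leakage is at most $\epsilon$.

\subsection{Hockey-Stick Divergence}

Let $\bq,\bd$ be probability vectors of length $n$. We write
$\bq\bx=\sum_jq_jx_j$, $\bq(S)=\sum_{j\in S}q_j$ and $s_+=\max\{s,0\}$. The all-ones
vector is $\bm1$, and the indicator vector of $S\subseteq[n]$ is $\bm1_S$. For
$\lambda\ge0$, define
\begin{equation}\label{eq:H}
S_\lambda=\{j: q_j>\lambda d_j\},\qquad
H(\lambda)=\sum_{j}(q_j-\lambda d_j)_+=\bq(S_\lambda)-\lambda\,\bd(S_\lambda).
\end{equation}
The function $H$ is the \emph{hockey-stick divergence} of $\bq$ from $\bd$. It is
continuous and nonincreasing, with values in $[0,1]$.

\subsection{Problem Setting}

As in \cite{cao}, the user's values $l^1,\dots,l^T$ form a Markov chain whose
backward and forward transition matrices,
\[
P^B_{jk}=\Pr(l^{t-1}=k\mid l^t=j),\qquad P^F_{jk}=\Pr(l^{t+1}=k\mid l^t=j),
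\]
are known to the adversary. At time $t$, an $\epsilon_t$-DP mechanism with fresh
randomness is applied to the current data and outputs $r^t$. The \emph{backward},
\emph{forward} and \emph{temporal} privacy leakages $\mathit{BPL}_t$,
$\mathit{FPL}_t$ and $\mathit{TPL}_t$ are the leakages about $l^t$ of
$(r^1,\dots,r^t)$, $(r^t,\dots,r^T)$ and $(r^1,\dots,r^T)$, respectively.

\section{Analyzing Temporal Privacy Leakage}\label{sec:analysis}

This section recalls how the optimization problem arises in \cite{cao}. The proof
of the main theorem does not depend on it.

\begin{definition}[Privacy Loss Function]
For a transition matrix $P$ and $\alpha\ge0$, let
\[
\Loss_P(\alpha)=\sup\{\osc(P\bx):\ \bx\text{ positive},\ \osc(\bx)\le\alpha\}.
\]
The \emph{calculated leakages} are $\alpha^B_1=\epsilon_1$, $\alpha^F_T=\epsilon_T$ and
\begin{equation}\label{eq:rec}
\alpha^B_t=\Loss_{P^B}(\alpha^B_{t-1})+\epsilon_t,\qquad
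\alpha^F_t=\Loss_{P^F}(\alpha^F_{t+1})+\epsilon_t .
\end{equation}
\end{definition}

By definition, $\Loss_P$ is nondecreasing and $\Loss_P(0)=0$.

\begin{proposition}\label{prop:leak}
For every $t$, we have $\mathit{BPL}_t\le\alpha^B_t$, $\mathit{FPL}_t\le\alpha^F_t$
and $\mathit{TPL}_t\le\alpha^B_t+\alpha^F_t-\epsilon_t$.
\end{proposition}

The corresponding relations are written as equalities in
\cite[Theorem~2 and Equations~(13), (15)]{cao}. A privacy guarantee needs only the
inequalities, and equality can fail.

\begin{example}
Let $l^1$ be uniform on $\{1,2,3\}$, let $l^{t+1}\equiv l^t+1\pmod 3$, and let $T=3$.
At each time, report whether $l^t=1$, truthfully with probability
$e^\epsilon/(1+e^\epsilon)$. The three trajectories have true answers $100$, $010$
and $001$, and any two of these differ in two positions. Hence
$\mathit{BPL}_2=\mathit{FPL}_2=\mathit{TPL}_2=\mathit{BPL}_3=2\epsilon$. Both
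matrices are permutation matrices, so both loss functions are the identity, and
$\alpha^B_3=\alpha^B_2+\alpha^F_2-\epsilon=3\epsilon$.
\end{example}

The results below are exact statements about $\Loss_P$ and the calculated
leakages, which are the quantities that the algorithms of \cite{cao} compute.

\section{Calculating Temporal Privacy Leakage}\label{sec:calc}

\subsection{Problem Formulation}

Fix $\alpha\ge0$ and put $u=e^\alpha-1$. For probability vectors $\bq,\bd$, let
$V(\alpha)$ be the value of the linear-fractional program
\begin{equation}\label{eq:lfp}
\text{maximize }\ \frac{\bq\bx}{\bd\bx}\qquad\text{subject to }\
e^{-\alpha}\le\frac{x_j}{x_k}\le e^{\alpha},\quad 0<x_j<1\qquad(j,k\in[n]).
\end{equation}
Then $e^{\Loss_P(\alpha)}$ is the maximum of $V(\alpha)$ over the ordered pairs
$(\bq,\bd)$ of rows of $P$. For $S\subseteq[n]$, the vector
$(\bm1+u\bm1_S)/(2e^\alpha)$ is feasible, and its objective value is
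\begin{equation}\label{eq:R}
R_S=\frac{1+u\,\bq(S)}{1+u\,\bd(S)} .
\end{equation}

\begin{definition}[Admissible Set]
A set $S\subseteq[n]$ is \emph{admissible} if $q_j>R_S\,d_j$ for all $j\in S$ and
$q_k\le R_S\,d_k$ for all $k\notin S$. Equivalently, $S=S_\lambda$ for $\lambda=R_S$.
\end{definition}

These are the two conditions of \cite[Theorem~5]{cao} with the denominators
cleared. A coordinate with $q_j=d_j=0$ affects neither the objective nor $R_S$, and
our definition places it outside $S$.

\subsection{The Optimal Value}

Part (a) of the next theorem is the main theorem of \cite{cao}. Part (b) shows that
its hypothesis can always be met, and includes \cite[Corollary~2]{cao}.

\begin{theorem}\label{thm:main}
Let $\bq,\bd$ be probability vectors and let $\alpha\ge0$.
\begin{itemize}
\item[(a)] If $S$ is admissible, then the maximum in \eqref{eq:lfp} is attained and equals
\[
\frac{\bq(S)(e^\alpha-1)+1}{\bd(S)(e^\alpha-1)+1}.
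\]
\item[(b)] $V(\alpha)$ is the unique zero of the strictly increasing function
$\varphi(\lambda)=\lambda-1-uH(\lambda)$, and $1\le V(\alpha)\le e^\alpha$. There is
exactly one admissible set, namely $S_{V(\alpha)}$. In particular, $q_j>d_j$ on
this set.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It has a simple reading in terms of
privacy. For every $\lambda$, the rows satisfy the approximate-DP inequality
$\bq\bz\le\lambda\,\bd\bz+H(\lambda)$ on $[0,1]^n$. In $\bx=\bm1+u\bz$, the variable
part therefore incurs an additive error of at most $uH(\lambda)$. The constant part
has the same mean under both rows, so it leaves a margin of $\lambda-1$. The optimal
value is the $\lambda$ at which the margin just covers the error.

\subsection{Transition Points}

By Theorem~\ref{thm:main}(b), a coordinate with $d_j>0$ belongs to the admissible set
exactly when $\varphi(q_j/d_j)>0$. This inequality is linear in $u$ and does not
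mention the set. Solving it gives \cite[Theorems~8 and~9]{cao}, without the
assumption that the ratios $q_j/d_j$ are distinct.

\begin{corollary}\label{cor:pieces}
Let $\bq\ne\bd$. Number the coordinates so that $q_j>d_j$ exactly for $j\le k$, and
so that the ratios $\gamma_j=q_j/d_j\in(1,\infty]$ satisfy
$\gamma_1\ge\dots\ge\gamma_k$. For $j\le k$, put
\[
Q_j=\sum_{i\le j}q_i,\qquad D_j=\sum_{i\le j}d_i,\qquad
\tau_j=\log\Big(1+\frac{q_j-d_j}{Q_jd_j-D_jq_j}\Big),
\]
with $\tau_j=\infty$ if the denominator is zero. Put $\tau_{k+1}=0$. Then
$\infty=\tau_1\ge\dots\ge\tau_k>0$. For $\tau_{j+1}\le\alpha<\tau_j$, the admissible
set is $\{1,\dots,j\}$ and $V(\alpha)=(1+uQ_j)/(1+uD_j)$.
\end{corollary}

\subsection{The Privacy Loss Function}

For a transition matrix $P$, let $H_P(\lambda)$ be the maximum of $H(\lambda)$ over
the ordered pairs $(\bq,\bd)$ of rows. Let $Z_P$ be the finite set of all pairs
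$(\bq(S),\bd(S))$, where $\bq,\bd$ are rows and $S\subseteq[n]$.

\begin{corollary}\label{cor:loss}
For every $\alpha\ge0$,
\begin{equation}\label{eq:loss}
e^{\Loss_P(\alpha)}=\max_{(q,d)\in Z_P}\frac{1+uq}{1+ud},
\end{equation}
and this number is the unique root of $\lambda=1+uH_P(\lambda)$. If all rows of $P$
coincide, then $\Loss_P(\alpha)=0$. If two rows have disjoint supports, then
$\Loss_P(\alpha)=\alpha$.
\end{corollary}

The last two statements contain \cite[Theorems~6 and~7]{cao}. In
Example~\ref{ex:intro} we have $u=1$ and $H_P(\lambda)=0.8-0.2\lambda$ on $[1,4]$, so
the root is $3/2$.

\section{Bounding Temporal Privacy Leakage}\label{sec:bound}

Suppose that every release has the same budget $\epsilon>0$. Both recursions in
\eqref{eq:rec} then take the form $\alpha_1=\epsilon$,
$\alpha_{t+1}=\Loss_P(\alpha_t)+\epsilon$, with time reversed in the forward case.
For $q,d\in[0,1]$, define
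\[
\rho(q,d)=
\begin{cases}
\dfrac{d+qe^\epsilon-1+\sqrt{(d+qe^\epsilon-1)^2+4de^\epsilon(1-q)}}{2d}
 & \text{if } d>0,\\[8pt]
\dfrac{(1-q)e^\epsilon}{1-qe^\epsilon} & \text{if } d=0 \text{ and } qe^\epsilon<1,\\[8pt]
\infty & \text{if } d=0 \text{ and } qe^\epsilon\ge1 .
\end{cases}
\]
The supremum given in \cite[Theorem~11]{cao} is $\log\rho(q,d)$ for a pair attaining
the maximum in \eqref{eq:loss}. That pair can change with $\alpha$, and the next
theorem specifies which one to use.

\begin{theorem}\label{thm:sup}
Let $\rho^*=\max_{(q,d)\in Z_P}\rho(q,d)$. The sequence $\alpha_t$ is nondecreasing
and tends to $\log\rho^*$. Moreover, $\rho(q,d)=\rho^*$ for every pair that attains
the maximum in \eqref{eq:loss} at $\alpha=\alpha_t$ for infinitely many $t$. If
$\rho^*<\infty$, the same holds for every pair that attains it at $\alpha=\log\rho^*$.
\end{theorem}

In Example~\ref{ex:intro} we obtain $\rho^*=\rho(0.8,0.2)=2+\sqrt6$. By
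Proposition~\ref{prop:leak}, the backward leakage there never exceeds
$\log(2+\sqrt6)$.

\section{Related Work}\label{sec:related}

The model, the program \eqref{eq:lfp}, its closed form, the transition points and
the formula for $\rho$ are due to Cao et al.\ \cite{icde,cao}. Their proof of the main
theorem and ours both depend on the signs of $q_j-\lambda d_j$. They use these signs
to find an optimizer of a second program, which they then evaluate and pass to
Dinkelbach's criterion. We add up the positive parts to obtain one number
$H(\lambda)$, which bounds the objective directly and also determines the admissible
set. Table~\ref{tb:compare} compares the two routes.

\begin{table}[h]
\centering
\caption{The arguments of \cite{cao} and their replacements.}
\label{tb:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{7cm}|p{5.2cm}|}
\hline
Result in \cite{cao} & Argument in \cite{cao} & Argument here\\ \hline
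Theorem 5 & Dinkelbach's theorem, a lemma solving a linear program by a change of
variables, and evaluation at its optimizer & Lines \eqref{eq:equiv} and \eqref{eq:line}\\ \hline
Corollary 2 & Two proofs by contradiction & $\varphi(1)\le0$\\ \hline
Theorems 6, 7 & Tracing the execution of an algorithm & $H_P=0$ or $H_P=1$\\ \hline
Theorems 8, 9 & A check of $k$ cases, then following the cases as $\alpha$ grows &
Solving $\varphi(q_j/d_j)>0$ for $\alpha$\\ \hline
Theorem 11 & A fixed-point equation, assuming a limit & The same equation, with
convergence proved\\ \hline
\end{tabular}
\end{table}

Jayawardana et al.\ \cite{hidden,triad} study the same optimization problem for
correlated attributes under local DP. They reduce it to the choice of a subset and
solve that problem greedily. Threshold solutions of linear-fractional programs over
a box also appear in sensitivity analysis \cite{zsb,kz}, where they are approached
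through linear programming. Vectors with two levels in ratio $e^\alpha$ are the
staircase patterns of Kairouz et al.\ \cite{kov}.

Two lines of work are closest to our argument. DeRobertis and Hartigan \cite{dh}
characterize the extreme values of a ratio of integrals over an interval of
measures as roots of monotone equations, and $\varphi(\lambda)=0$ is an instance of
their equation. Zamanlooy et al.\ \cite{zadc} show that, for $\lambda\ge1$, an
$\alpha$-locally private channel reduces the divergence $H(\lambda)$ to at most
$(uH(\lambda)-\lambda+1)_+/(e^\alpha+1)$. Nuradha et al.\ \cite[Theorem~1]{ngh} extend
this to approximate DP, using contraction coefficients and an inequality of Balle
et al.\ \cite{balle}. Our upper bound corresponds to the case in which this
expression vanishes, and \eqref{eq:line} proves that case without those tools. The
termwise comparison behind \eqref{eq:line} goes back to Neyman and Pearson \cite{np},
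and the link between $H$ and approximate DP is due to Barthe and Olmedo \cite{bo}.
None of these results is assumed in our proofs.

\section{Conclusions}

We proved the closed form of Cao et al.\ for the temporal privacy loss by rewriting
its hypothesis as $\lambda=1+(e^\alpha-1)H(\lambda)$. The optimal value follows in one
line, and the admissible set and the transition points follow from monotonicity.
The resulting recursion converges to an explicit limit, possibly infinite, which
bounds the backward or forward leakage of any sequence of $\epsilon$-DP releases in
this model.

\appendices

\section{Proof of Proposition~\ref{prop:leak}}
\begin{proof}
Fix the outputs. Let $\bm b_t$, $\bm w_t$ and $\bm f_t$ be the likelihood vectors, as
functions of $l^t$, of the outputs before, at and after time $t$. Thus
$\bm b_1=\bm f_T=\bm1$ and $\osc(\bm w_t)\le\epsilon_t$. Write $\circ$ for the entrywise
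product. The Markov property gives
\[
\bm b_t=P^B(\bm b_{t-1}\circ\bm w_{t-1}),\qquad
\bm f_t=P^F(\bm w_{t+1}\circ\bm f_{t+1}).
\]
Since $\osc(\bx\circ\bm y)\le\osc(\bx)+\osc(\bm y)$, induction and \eqref{eq:rec} give
$\osc(\bm b_t)\le\alpha^B_t-\epsilon_t$ and $\osc(\bm f_t)\le\alpha^F_t-\epsilon_t$.
Given $l^t$, the three groups of outputs are independent. The likelihood vectors
defining $\mathit{BPL}_t$, $\mathit{FPL}_t$ and $\mathit{TPL}_t$ are therefore
$\bm b_t\circ\bm w_t$, $\bm w_t\circ\bm f_t$ and $\bm b_t\circ\bm w_t\circ\bm f_t$.
Adding the bounds for their factors proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Clearing the denominator in \eqref{eq:R} and using \eqref{eq:H}, we have, for every
$\lambda\ge0$,
\begin{equation}\label{eq:equiv}
\lambda=R_{S_\lambda}\iff\lambda=1+uH(\lambda).
\end{equation}

(a) Let $\lambda=R_S$. Then $S=S_\lambda$, so $\lambda=1+uH(\lambda)$. Dividing a feasible
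vector by its smallest entry leaves the objective unchanged and gives
$\bx=\bm1+u\bz$ with $\bz\in[0,1]^n$. Since
$(q_j-\lambda d_j)z_j\le(q_j-\lambda d_j)_+$ for each $j$,
\begin{equation}\label{eq:line}
\bq\bx=1+u\,\bq\bz\le1+uH(\lambda)+\lambda u\,\bd\bz=\lambda(1+u\,\bd\bz)=\lambda\,\bd\bx .
\end{equation}
So the objective never exceeds $R_S$, which is its value at $(\bm1+u\bm1_S)/(2e^\alpha)$.

(b) As $H$ is continuous and nonincreasing with values in $[0,1]$, the function
$\varphi$ is continuous and strictly increasing, and $\varphi(1)\le0\le\varphi(e^\alpha)$.
It therefore has a unique zero $\lambda$, which lies in $[1,e^\alpha]$. By
\eqref{eq:equiv}, $S_\lambda$ is admissible and no other set is. By (a),
$V(\alpha)=\lambda$.
\end{proof}

\section{Proof of Corollary~\ref{cor:pieces}}
\begin{proof}
By Theorem~\ref{thm:main}(b), the admissible set consists of those $j\le k$ with
$\gamma_j>V(\alpha)$. If $d_j=0$, this always holds; in that case $D_j=0$ and
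$\tau_j=\infty$. If $d_j>0$, then $q_i-\gamma_jd_i$ is nonnegative for $i\le j$ and
nonpositive for $i>j$. Hence $H(\gamma_j)=Q_j-\gamma_jD_j$ and
$e^{\tau_j}-1=(\gamma_j-1)/H(\gamma_j)$. It follows that
\[
\gamma_j>V(\alpha)\iff\varphi(\gamma_j)>0\iff uH(\gamma_j)<\gamma_j-1\iff\alpha<\tau_j .
\]
Finally, $(\gamma-1)/H(\gamma)\in(0,\infty]$ is nondecreasing for $\gamma>1$, and
$Q_1d_1-D_1q_1=0$. This gives $\infty=\tau_1\ge\dots\ge\tau_k>0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:loss}}
\begin{proof}
For each pair of rows, every $R_S$ is a feasible value, and one of them is
$V(\alpha)$ by Theorem~\ref{thm:main}. This proves \eqref{eq:loss}. Also,
$\lambda-1-uH(\lambda)$ has the sign of $\lambda-V(\alpha)$. Taking minima over the
pairs of rows shows that $\lambda-1-uH_P(\lambda)$ has the sign of
$\lambda-e^{\Loss_P(\alpha)}$. On $[1,\infty)$ we have $H_P=0$ if all rows coincide, and
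$H_P=1$ if two rows have disjoint supports. The root is then $1$ or $e^\alpha$,
respectively.
\end{proof}

\section{Proof of Theorem~\ref{thm:sup}}
\begin{proof}
For $y\ge1$, let
\[
g_{q,d}(y)=e^\epsilon\,\frac{1+q(y-1)}{1+d(y-1)},\qquad
G(y)=\max_{(q,d)\in Z_P}g_{q,d}(y)=e^{\epsilon+\Loss_P(\log y)} .
\]
The function $G$ is continuous and nondecreasing. With $y_0=1$ and $y_t=e^{\alpha_t}$,
we have $y_{t+1}=G(y_t)$. The difference $y-g_{q,d}(y)$ has the sign of
\[
dy^2+(1-d-qe^\epsilon)y-(1-q)e^\epsilon .
\]
This polynomial is convex and equals $1-e^\epsilon<0$ at $y=1$. If $\rho(q,d)$ is
finite, it is the only root above $1$; otherwise there is no such root. So, for
$y\ge1$, the difference $y-g_{q,d}(y)$ has the sign of $y-\rho(q,d)$. Taking minima,
$y-G(y)$ has the sign of $y-\rho^*$.

Now $y_0<\rho^*$, and $1\le y_t\le\rho^*$ implies $y_t\le G(y_t)\le\rho^*$. For finite
$\rho^*$, the last inequality uses monotonicity and $G(\rho^*)=\rho^*$. Thus $y_t$ is
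nondecreasing and has a limit at most $\rho^*$. A finite limit is a fixed point of
$G$ and so equals $\rho^*$. An infinite limit forces $\rho^*=\infty$.

If $(q,d)$ attains the maximum at $\alpha_t$, then $g_{q,d}(y_t)=y_{t+1}\ge y_t$, so
$\rho(q,d)\ge y_t$. When this holds for infinitely many $t$, we get $\rho(q,d)=\rho^*$.
If $(q,d)$ attains the maximum at $\log\rho^*<\infty$, then $g_{q,d}(\rho^*)=\rho^*$, and
again $\rho(q,d)=\rho^*$.
\end{proof}

\end{document}
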